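\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{CV-QAOA without Smoothing: Minimizing Discontinuous\\ Rotated Wells with $\tilde O(\log^2 d)$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bharadwaj, Luo and Zhou showed that the Continuous-Variable Quantum Approximate Optimization Algorithm (CV-QAOA) minimizes the $d$-dimensional Rotated Square Well (RSW) with $d^{o(1)}$ queries. Those queries are made to a smoothed cost function, and the bound diverges as the smoothing is removed. We prove that $\log^2 d\,(\log\log d)^{O(1)}$ queries to the \emph{discontinuous cost itself} suffice to find an exact global minimizer. The same bound holds for their smoothed oracle. It also holds for a larger ``Rotated Staircase'' family, in which every hidden coordinate has its own unknown step function, false wells included. The obstacle is that a jump in the cost produces heavy-tailed momenta, which cannot be clipped coordinate by coordinate when the rotation is unknown. We suppress these tails by evaluating the cost function on the momentum, near previously found approximate solutions, so that the oracle acts as a filter in its own hidden frame. For comparison, a smoothed well of any fixed width takes $O(1)$ quantum queries, and the classical query complexity of RSW is $\tilde\Theta(d)$. Thus RSW gives an exponential separation in query complexity against all classical algorithms, with the same unsmoothed oracle on both sides.
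\end{abstract}

\section{Introduction}

Quantum methods for continuous optimization usually rely on a smooth cost function. Gradient estimation needs the cost to be nearly linear on a small region, and high-order simulation of Schr\"odinger dynamics needs bounds on its derivatives. A piecewise constant cost offers neither. Its gradient vanishes almost everywhere, and all the information lies in its jumps.

Bharadwaj, Luo and Zhou~\cite{BLZ} proposed such a landscape, the Rotated Square Well, as a test for CV-QAOA. Their main theorem gives a quantum query bound of $d^{o(1)}$~\cite[Theorem~1.4]{BLZ}. In the formal statement~\cite[Corollary~4.3]{BLZ}, however, the algorithm queries a Gaussian smoothing $W^\eta$ of the cost $W$, and the bound grows with $1/\eta$. An oracle for $W$ does not directly provide $W^\eta$, since each value of $W^\eta$ is a $d$-dimensional integral of $W$. The quantum complexity of the problem as posed was therefore left open.

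In this paper we remove the smoothing, lower the query bound to $\tilde O(\log^2d)$, and allow unknown step profiles in place of the single known well. The algorithm consists of CV-QAOA circuits with harmonic mixers, with classical processing between runs.

\subsection{CV-QAOA with a momentum filter}

Let $\hat x,\hat p$ be the position and momentum operators on $L^2(\RR^d)$. For $x\in\RR^d$, let $|x,\sigma\rangle$ be the real Gaussian state whose position has law $\mathcal N(x,\sigma^2I)$. We use the query model of~\cite[Definition~1.1]{BLZ}, including its ideal continuous registers.

\begin{definition}[Query model]
A \emph{classical query} to a cost $W$ returns $W(x)$. A \emph{phase query} applies $e^{-i\gamma W(\hat x)}$ for a chosen real $\gamma$, and can be implemented with two calls to a reversible evaluation oracle. In the $b$-bit model, $W$ is replaced by its $b$-bit rounding.
\end{definition}

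A CV-QAOA circuit~\cite{Verdon,BLZ} starts from a Gaussian state and alternates phase queries with mixers. We use harmonic mixers whose center and stiffness may change between layers,
\[
\hat A_{m,\lambda}=\frac{\lambda}{2}|\hat p|^2+\frac{1}{2\lambda}|\hat x-m|^2,\qquad m\in\RR^d,\ \lambda>0 .
\]
Conjugation by $e^{-i\beta\hat A_{m,\lambda}}$ sends $\hat x$ to $m+(\hat x-m)\cos\beta+\lambda\hat p\sin\beta$. Hence
\begin{equation}\label{eq:quarter}
e^{i\pi\hat A_{m,\lambda}/2}\,e^{-i\gamma W(\hat x)}\,e^{-i\pi\hat A_{m,\lambda}/2}=e^{-i\gamma W(m+\lambda\hat p)} .
\end{equation}
So one layer can evaluate the cost on the momentum. Suppose that a hidden coordinate of $m$ lies inside its well. In that coordinate, \eqref{eq:quarter} gives one phase to small momenta and another to large momenta. We call $m$ an \emph{anchor}, and a product of such layers a \emph{filter}.

\subsection{Summary of results}

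\begin{problem}[Rotated Square Well~\cite{BLZ}]\label{prob:rsw}
Fix $\delta,B_0>0$. For unknown $R\in\mathbf O(d)$ and $s\in[-B_0,B_0]^d$, use oracle access to find a global minimizer of
\[
W(x)=\sum_{j=1}^d w\bigl((Rx+s)_j\bigr),\qquad w(z)=-\one\{|z|<\delta\}.
\]
\end{problem}

The smoothed cost $W^\eta$ is obtained by replacing $w$ with $w_\eta=g_\eta*w$, where $g_\eta(y)=e^{-y^2/\eta^2}/(\sqrt\pi\eta)$. We set $W^0=W$.

\begin{problem}[Rotated Staircase]\label{prob:stair}
Fix $B,\delta,\Delta,\kappa>0$. Let $w_1,\dots,w_d:\RR\to[-1,0]$ be step functions that vanish outside $[-B,B]$ and have at most $\kappa$ discontinuities each. Assume that $w_j$ equals its minimum $-\mu_j$ on an open interval $I_j\subset[-B,B]$ of length at least $2\delta$, and that $w_j\ge-\mu_j+\Delta$ outside $\overline{I_j}$. Knowing neither $R\in\mathbf O(d)$ nor the $w_j$, use oracle access to find a global minimizer of
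\[
W(x)=\sum_{j=1}^d w_j\bigl((Rx)_j\bigr).
\]
\end{problem}

RSW is the case $\kappa=2$, $\Delta=1$, $B=B_0+\delta$. A general staircase can have exponentially many suboptimal wells. Our main result is the following.

\begin{thm}[Informal: no smoothing is needed]\label{thm:informal}
CV-QAOA with momentum filters finds an exact global minimizer of any Rotated Staircase, and so of any Rotated Square Well, with probability $1-1/\mathrm{poly}(d)$ using
\[
Q=\log^2d\;(\log\log d)^{O(1)}
\]
phase queries to the unsmoothed cost. The same algorithm works with the smoothed oracle of~\cite{BLZ}.
\end{thm}

The formal statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:rsw}. Here is the intuition. A weak phase query on a Gaussian state shifts its momentum in the direction of a smoothed gradient. It also leaves jumps in the wavefunction, so each hidden momentum coordinate acquires a Cauchy-like tail. Averaging does not shrink such tails. A coordinatewise median would, but computing it requires $R$.

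We instead split the weak query into many pieces, switch them on and off smoothly, and apply a filter between consecutive pieces. The filter is then almost conserved, which prevents transitions to large momentum. This works in every hidden coordinate where most anchors already lie in the well. Finding anchors is the original problem with a larger allowed error, so the construction can be applied recursively.

We add two elementary comparisons. Proposition~\ref{prop:smooth} shows that $O(1)$ queries to $W^\eta$ suffice for every fixed $\eta>0$, and that one query suffices for a large constant $\eta$. Proposition~\ref{prop:classical} places the classical complexity of RSW between $\Omega(d/\log d)$ and $O(d\log d)$. Learning the rotation costs $\Omega(d^2/\log d)$ classical queries~\cite[Proposition~5.3]{BLZ}, so it is not the optimal classical strategy, contrary to a conjecture in~\cite{BLZ}.

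\begin{table}[h]
\centering
\begin{tabular}{l|l|l|c}
\toprule
\textbf{Type}&\textbf{Oracle}&\textbf{Result}&\textbf{Queries}\\
\midrule
Classical&$W$&\cite[Proposition~5.4]{BLZ}&$O(d^2\log d)$\\
&$W$&Proposition~\ref{prop:classical}&$O(d\log d)$, $\Omega(d/\log d)$\\
\midrule
Quantum&$W^\eta$, $\eta=\Theta(\log^{-2}d)$&\cite[Corollary~4.3]{BLZ}&$d^{o(1)}$\\
&$W$, or the same $W^\eta$&Corollary~\ref{cor:rsw}&$\tilde O(\log^2d)$\\
&$W^\eta$, $\eta$ fixed&Proposition~\ref{prop:smooth}&$O(1)$\\
\bottomrule
\end{tabular}
\caption{Query bounds for the Rotated Square Well.}
\end{table}

\subsection{Related work}

The closest work is~\cite{BLZ}. From it we take the problem and the query model. We also use its observations that isotropic circuits factorize in the hidden frame and that outputs can be averaged without knowing $R$. CV-QAOA was introduced by Verdon et al.~\cite{Verdon}. Leng, Zheng and Wu~\cite{LZW} and Herman et al.~\cite{Herman} proved polynomial quantum bounds for smooth rotated separable and block-separable costs. Superpolynomial classical lower bounds are known for other, specially constructed optimization oracles~\cite{LWWZ,Depth}.

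The proof in~\cite{BLZ} uses product formulas of growing order. Such formulas can lose their order for nonsmooth potentials~\cite{Burgarth,Becker}. Our circuits are analyzed directly and do not approximate a Schr\"odinger evolution.

Several ingredients are borrowed. Reading a gradient from a momentum measurement is due to Jordan~\cite{Jordan}. Suppressing leakage with interleaved phase pulses is the principle behind leakage elimination and dynamical decoupling~\cite{WBL,DGR,Uhrig}. Lemma~\ref{lem:leak} is in the spirit of high-order adiabatic theorems with smooth switching~\cite{Nenciu,ACB}, and its envelope is the classical convolution of box functions~\cite[Section~1.3]{Hormander}. The outer loop is standard Langevin sampling, and the classical gradient estimator is that of Gaussian smoothing~\cite{NS}. What we believe to be new is the construction of the pulses from the oracle itself, the recursion that supplies the anchors, and the resulting bound for discontinuous costs.

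\subsection{Outline of the paper}

Section~\ref{sec:smooth} treats smoothed wells as a warm-up. Section~\ref{sec:main} states the main theorem, describes the algorithm, and proves the theorem from three lemmas. Section~\ref{sec:classical} covers classical algorithms, and Section~\ref{sec:outlook} lists limitations and open questions. The three lemmas are proved in the appendices.

\section{Smoothed wells of fixed width}\label{sec:smooth}

We first show how much a smoothed oracle can help. The argument uses the point-like regime of~\cite[Section~3]{BLZ}, in which one layer performs a gradient step.

\begin{prop}[Constant query complexity for fixed smoothing]\label{prop:smooth}
Fix $\eta>0$ and let $\varepsilon\in(0,1/3)$. Problem~\ref{prob:rsw} can be solved with probability $1-\varepsilon$ using $n$ phase queries to $W^\eta$ at $O(\log(d/\varepsilon))$ bits, where $n$ depends only on $\eta,\delta,B_0$. If $\eta$ is large enough in terms of $\delta,B_0$, then $n=1$.
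\end{prop}

\begin{proof}
We may assume $B_0\ge\delta$. We have
\[
w_\eta'(z)=\frac{2}{\sqrt\pi\eta}\,e^{-(z^2+\delta^2)/\eta^2}\sinh(2\delta z/\eta^2),
\]
so $w_\eta'(z)/z$ extends to a positive continuous function. Let $1/h$ and $\theta/h$ be its maximum and minimum on $[-B_0,B_0]$. On that interval, $|z-hw'_\eta(z)|\le(1-\theta)|z|$. Let $n\ge1$ be least with $(1-\theta)^nB_0\le\delta/2$. The formula shows that $\theta\to1$ as $\eta\to\infty$, so $n=1$ for large $\eta$.

Start at $x=0$ and repeat the following $n$ times. Prepare $|x,\sigma_0\rangle$, apply $e^{-i\beta|\hat p|^2/2}e^{-i\gamma W^\eta}$ with $\beta=\sigma_0^2$ and $\gamma=h/\beta$, and replace $x$ by the measured position. In a hidden coordinate $z=(Rx+s)_j$, conjugation by this layer sends $\hat z$ to $\hat z+\beta\hat p-hw_\eta'(\hat z)$~\cite[Lemma~2.2]{BLZ}. The new coordinate therefore differs from $z-hw'_\eta(z)$ by at most $(\frac32+h\|w_\eta''\|_\infty)\sigma_0$ in root mean square.

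Take $\sigma_0$ to be a small constant times $\sqrt{\varepsilon/d}$. By Chebyshev's inequality, all $nd$ differences are at most $\theta\delta/4$ with probability $1-\varepsilon/2$. In that event each step gives $|z_{\rm new}|\le(1-\theta)|z|+\theta\delta/4\le B_0$, and the final coordinates satisfy $|z|\le3\delta/4$. Since $\gamma=O(d/\varepsilon)$, rounding to $O(\log(d/\varepsilon))$ bits changes the success probability by at most $\varepsilon/2$.
\end{proof}

\section{The Rotated Staircase problem}\label{sec:main}

From now on, constants and $O(\cdot)$ depend only on $B,\delta,\Delta,\kappa$. Write $[x]_j=(Rx)_j$ for the $j$th hidden coordinate of a vector $x$. Note that $\Delta\le\mu_j\le1$.

To treat sharp and slightly smoothed oracles together, we let the oracle be arbitrary near the jumps. A \emph{$\rho$-perturbation} of $W$ is a function $\tilde W(x)=\sum_j\tilde w_j([x]_j)$, where $\tilde w_j:\RR\to[-\mu_j,0]$ is measurable and agrees with $w_j$ at distance greater than $\rho$ from the discontinuities of $w_j$. In particular, $\tilde W=W$ is allowed.

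\begin{thm}[Query complexity of the Rotated Staircase]\label{thm:main}
Let $\varepsilon\in(0,1/3)$ and $L_*=\log(d/\varepsilon)$. There are an integer $N=O(\log(2L_*))$ and an algorithm making
\[
Q=O(N^{48}L_*^2)
\]
phase queries, all with $|\gamma|\le1$, such that the following holds. Given any $\rho$-perturbation of any instance of Problem~\ref{prob:stair}, with $\rho=N^{-13}L_*^{-1/2}$, the algorithm outputs a global minimizer of $W$ with probability at least $1-\varepsilon$.
\end{thm}

\begin{cor}[Sharp and smoothed Rotated Square Wells]\label{cor:rsw}
Given $O(\log(d/\varepsilon))$-bit phase queries to $W^\eta$, for any $0\le\eta\le N^{-14}/L_*$, the same algorithm solves Problem~\ref{prob:rsw} with probability at least $1-3\varepsilon$.
\end{cor}

For fixed $\varepsilon$ and large $d$, this range contains the width $\eta=\Theta(\log^{-2}d)$ used in~\cite[Appendix~C.3]{BLZ}.

\paragraph{Parameters.}
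Define the constants
\[
\sigma=\delta\sqrt\Delta/8,\qquad q=24B/\sigma .
\]
Let $J$ be the least positive integer with $q^{2J}\ge80L_*$, so that $J=O(\log(2L_*))$ and $q^J=O(\sqrt{L_*})$. Put $N=C_0J$, where the integer constant $C_0$ is chosen last. No implied constant in the proofs depends on $C_0$, so we may assume throughout that $N$ is large. Set
\begin{equation}\label{eq:params}
K=4N^3,\qquad S=N^6,\qquad T=N^{13},\qquad t=N^{-14},\qquad \Lambda_i=8q^iS/\sigma\quad(1\le i\le J).
\end{equation}
A point $x$ is \emph{good at $j$} if $\dist([x]_j,\RR\setminus I_j)\ge\sigma/4$, and \emph{bad at $j$} otherwise. A point that is good at every $j$ is a global minimizer. Finally, let
\[
u_j(y)=\EE\,w_j(y+\sigma Z),\qquad Z\sim\mathcal N(0,1).
\]
The functions $u_j$ appear only in the analysis.

\subsection{Plain and filtered runs}

The next lemma supplies the schedule. It needs no regularity of $V$ and no gap in the spectrum of $F$. Its proof is in Appendix~\ref{app:leak}.

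\begin{lemma}[Leakage bound]\label{lem:leak}
For every integer $r\ge1$ and every $g\in(0,1]$, there are $n=O(g^{-1}r\log(r+1))$ weights $f_1,\dots,f_n\ge0$, summing to one, with the following property. Let $F,V$ be self-adjoint with $0\le F\le1$ and $\|V\|\le1$, and let $0\le t\le1$. Let $P_\pm$ be orthogonal projections commuting with $F$. Suppose that, for some $c\in[0,1-g]$, we have $F\le c$ on the range of $P_-$ and $F\ge c+g$ on the range of $P_+$. Then
\[
\bigl\|P_-\;e^{itf_nV}e^{iF}\cdots e^{itf_1V}e^{iF}\;P_+\bigr\|\le e^{1-r}.
\]
\end{lemma}

Let $\hat k=2\sigma\hat p$. In the state $|x,\sigma\rangle$, this rescaled momentum is a standard Gaussian vector. We use two kinds of run, each of which returns a vector $v\in\RR^d$.

\paragraph{Plain run at $x$.} Apply $e^{-it\tilde W(\hat x)}$ to $|x,\sigma\rangle$, measure $\hat k$, and return the outcome.

\paragraph{Filtered run at $x$.} This run has a level $L\in(3\log N,L_*]$ and anchors $a_1,\dots,a_K\in\RR^d$. Draw $\xi\sim\mathcal N(0,S^2I)$ and define
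\begin{equation}\label{eq:filter}
\hat F=-\frac1{KJ}\sum_{\ell=1}^K\sum_{i=1}^J\tilde W\Bigl(a_\ell+\frac{\hat k+\xi}{\Lambda_i}\Bigr).
\end{equation}
Take the weights of Lemma~\ref{lem:leak} for $r=\lceil10L\rceil$ and $g=\Delta/(2J)$. Prepare
\[
e^{-itf_n\tilde W(\hat x)}e^{i\hat F}\cdots e^{-itf_1\tilde W(\hat x)}e^{i\hat F}\,|x,\sigma\rangle,
\]
measure $\hat k$, and return the outcome plus $\xi$.

\medskip
The sum over $\ell$ lets good anchors outvote bad ones. The sum over $i$ places a barrier at each momentum scale. The offset $\xi$ makes it unlikely that a jump of the filter cuts through the bulk of the wave packet, which would distort the signal.

The terms of~\eqref{eq:filter} commute, so by~\eqref{eq:quarter} the unitary $e^{i\hat F}$ costs $KJ$ phase queries. Since $\log(r+1)=O(J)$, we have $n=O(J^2L)$. A filtered run therefore costs $n(KJ+1)=O(N^6L)$ queries.

\subsection{From runs to a global minimizer}

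We use the subexponential norm $\|X\|_{\psi_1}=\inf\{a>0:\EE e^{|X|/a}\le2\}$ and its standard properties~\cite[Chapter~2]{Vershynin}. If $\bar X$ is the mean of $M$ independent copies of $X$ and $\|X\|_{\psi_1}\le a$, Bernstein's inequality gives, for an absolute $c>0$,
\begin{equation}\label{eq:bernstein}
\PP(|\bar X-\EE X|\ge y)\le2e^{-cM\min\{y^2/a^2,\;y/a\}},\qquad\text{and hence}\qquad\|\bar X-\EE X\|_{\psi_1}=O(a/\sqrt M).
\end{equation}

\begin{definition}[Reliable estimator]
A \emph{gradient estimator} is a randomized map $x\mapsto G(x)\in\RR^d$ that uses fresh randomness in each call. It is \emph{$(\alpha,\zeta)$-reliable at $j$} if there is a function $E$ of $x$ and of the randomness of the call such that, for every $x$,
\[
\|E\|_{\psi_1}\le\alpha,\qquad\PP\bigl([G(x)]_j\ne u_j'([x]_j)+E\bigr)\le\zeta .
\]
\end{definition}

Both of our estimators return $-\bar v/(2\sigma t)$, where $\bar v$ is the mean output of independent runs at $x$. The \emph{plain estimator} uses $N^{36}$ plain runs. The \emph{filtered estimator} uses $N^{42}$ filtered runs with a common level and common anchors, and so costs $O(N^{48}L)$ queries.

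\begin{lemma}[Reliability]\label{lem:reliable}
(a) The plain estimator is $(O(1/N),O(N^{-5}))$-reliable at every $j$.

(b) If at most $N^2$ of the anchors are bad at $j$, the filtered estimator of level $L$ is $(O(1/N),2e^{-5L})$-reliable at $j$.
\end{lemma}

\begin{lemma}[Langevin averaging]\label{lem:langevin}
There are constants $\alpha,C_1>0$ and, for each $L\ge1$, a classical procedure $\mathsf{Average}(L)$ that calls a gradient estimator at most $C_1L$ times and has the following property. For each $j$, if the estimator is $(\alpha,\zeta)$-reliable at $j$, then the output is bad at $j$ with probability at most $2e^{-2L}+C_1L\zeta$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:reliable} and~\ref{app:langevin}. For large $N$, the error $O(1/N)$ in the first is below the constant $\alpha$ in the second.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0<L\le L_*$, define $\mathsf{Locate}(L)$ recursively.
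\begin{enumerate}
\item If $L\le3\log N$, run $\mathsf{Average}(3\log N)$ with the plain estimator.
\item Otherwise, obtain $K$ anchors from independent calls to $\mathsf{Locate}(4L/N^2)$. Then run $\mathsf{Average}(L)$ with the filtered estimator of level $L$ and these anchors.
\end{enumerate}
We claim that, for each $j$, the output is bad at $j$ with probability at most $\min\{e^{-L},N^{-3}\}$.

In the first case, Lemmas~\ref{lem:reliable}(a) and~\ref{lem:langevin} bound this probability by $2N^{-6}+O(N^{-5}\log N)\le N^{-3}\le e^{-L}$.

In the second case, induction shows that the anchors are bad at $j$ independently, each with probability at most $\pi=\min\{e^{-4L/N^2},N^{-3}\}$. Since $4eN\le N^{3/2}\le\pi^{-1/2}$, the probability that at least $N^2$ of them are bad at $j$ is at most
\[
\binom{K}{N^2}\pi^{N^2}\le(4eN\pi)^{N^2}\le\pi^{N^2/2}\le e^{-2L}.
\]
Condition on any anchors outside this event and apply Lemmas~\ref{lem:reliable}(b) and~\ref{lem:langevin}. The total failure probability is at most
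\[
3e^{-2L}+2C_1Le^{-5L}\le e^{-L}\le N^{-3},
\]
because $L>3\log N$. This proves the claim. By a union bound, the output of $\mathsf{Locate}(L_*)$ is good at every $j$ with probability at least $1-de^{-L_*}=1-\varepsilon$.

It remains to bound the cost $Q(L)$. Every call has $L\ge N^{-2}$, so the first case costs $O(N^{36}\log N)=O(N^{48}L^2)$. In the second case,
\[
Q(L)\le K\,Q(4L/N^2)+O(N^{48}L^2),\qquad K(4L/N^2)^2=64L^2/N\le L^2/2 .
\]
Induction gives $Q(L)=O(N^{48}L^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rsw}]
All angles satisfy $|\gamma|\le1$. Changing the oracle by $\tau$ in supremum norm therefore changes the output law by at most $Q\tau$ in total variation. For $\eta>0$, let $\tilde w$ equal $w_\eta$ within distance $\rho$ of $\pm\delta$, and $w$ elsewhere. This defines a $\rho$-perturbation $\tilde W$. The kernel $g_\eta$ has mass at most $e^{-\rho^2/\eta^2}$ outside $[-\rho,\rho]$, so for large $N$
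\[
Q\,\|W^\eta-\tilde W\|_\infty\le Q\,d\,e^{-N^2L_*}\le\varepsilon .
\]
Rounding to accuracy $\varepsilon/Q$ takes $O(\log(d/\varepsilon))$ bits and loses another $\varepsilon$. For $\eta=0$ the values are integers, and Theorem~\ref{thm:main} applies directly.
\end{proof}

\section{Complexity of classical algorithms}\label{sec:classical}

Lemma~\ref{lem:langevin} also accepts a classical estimator. Together with the counting argument of~\cite[Proposition~5.1]{BLZ}, this determines the classical baseline up to logarithms.

\begin{prop}[Classical query complexity]\label{prop:classical}
Problem~\ref{prob:stair} can be solved with probability $1-\varepsilon$ using $O(d\log(d/\varepsilon))$ classical queries. If $B_0\ge\delta$, every classical algorithm that solves Problem~\ref{prob:rsw} with probability at least $1/2$ needs at least $(d-1)/\log_2(d+1)$ queries.
\end{prop}

\begin{proof}
Let $Z\sim\mathcal N(0,I)$ and
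\[
X=\frac{W(x+\sigma Z)-W(x-\sigma Z)}{2\sigma}\,Z .
\]
The coordinates $[Z]_j$ are independent standard Gaussians, so
\[
\EE[X]_j=\sigma^{-1}\,\EE\bigl(w_j([x]_j+\sigma[Z]_j)\,[Z]_j\bigr)=u_j'([x]_j).
\]
The numerator of $X$ is a sum of $d$ independent symmetric variables in $[-1,1]$, and so is sub-Gaussian with parameter $O(\sqrt d)$. A product of two sub-Gaussian variables is subexponential, so $\|[X]_j\|_{\psi_1}=O(\sqrt d)$. By~\eqref{eq:bernstein}, the mean of $O(d)$ copies is $(\alpha/2,0)$-reliable at every $j$. It remains $(\alpha,0)$-reliable if values are rounded to a small constant accuracy. Now run $\mathsf{Average}(L_*)$ and take a union bound.

For the lower bound, take $R=I$ and $s$ uniform in $\{\pm\delta\}^d$. These $2^d$ instances have disjoint sets of minimizers. For fixed internal randomness, an algorithm with $m$ queries has at most $(d+1)^m$ possible outputs. Its success probability is thus at most $(d+1)^m2^{-d}$.
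\end{proof}

\section{Discussion and Outlook}\label{sec:outlook}

The quantum advantage on the Rotated Square Well does not depend on smoothing, on knowing the shape of the well, or on restricting the classical algorithm. On the same oracle, $\tilde O(\log^2d)$ quantum queries replace $\tilde\Theta(d)$ classical ones.

The result concerns asymptotic query complexity. We have not optimized the power of $\log\log d$ or the constants, and both are far from practical. The algorithm uses layer-dependent mixers and adaptive runs, whereas~\cite{BLZ} uses one mixer and independent runs. We make no claim about the adiabatic evolution time bounded there.

We have no superconstant quantum lower bound for the unsmoothed problem, so the optimal power of $\log d$ is open. It would also be interesting to know whether a single run with a fixed mixer can handle the discontinuity in polylogarithmic depth, and whether an oracle can filter its own errors when the cost is not separable.

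\appendix

\section{The leakage bound}\label{app:leak}

This appendix proves Lemma~\ref{lem:leak}. The idea is that conjugation by $e^{iF}$ shifts the schedule by one time step. A smooth schedule is insensitive to this shift, while a transition between different values of $F$ is not.

\paragraph{The envelope.}
Put $A=24r/g$, and let $b_i$ be the uniform probability density on $[0,A/i]$. Define
\[
b=b_1*\cdots*b_{r+1},\qquad f=\one_{[0,1]}*b .
\]
The derivative of $b_i$ is a measure of total variation $2i/A$. Placing one derivative on each of the first $l$ factors gives $\|b^{(l)}\|_1\le l!\,(2/A)^l$ for $0\le l\le r$. Hence $f\in C^r$, and for all real $\tau$,
\begin{equation}\label{eq:envelope}
\sum_{m\in\mathbb Z}f(m-\tau)=1,\qquad\sum_{m\in\mathbb Z}|f^{(l)}(m-\tau)|\le l!\,(2/A)^l\quad(1\le l\le r).
\end{equation}
The function $f$ is nonnegative and supported in $[0,n]$, where $n=\lceil1+A\sum_{i\le r+1}1/i\rceil$. Set $f_m=f(m)$.

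\paragraph{Shifting the schedule.}
Let $D=e^{iF}$ and $V_m=D^{-m}VD^m$. Define
\[
Y(\tau)=\prod_{m\in\mathbb Z}\exp\bigl(itf(m-\tau)V_m\bigr),
\]
with larger $m$ on the left. Only finitely many factors differ from the identity. The product in the lemma equals $D^nY(0)$, and $D$ commutes with $P_-$, so it suffices to bound $\|P_-Y(0)P_+\|$.

Reindexing gives $Y(\tau+1)=D^{-1}Y(\tau)D$. Write $\mathcal L(X)=D^{-1}XD-X$. Then $\mathcal L^r(Y(0))$ is the $r$th forward difference of $Y$ at $0$, so
\[
\|\mathcal L^r(Y(0))\|\le\sup_\tau\|Y^{(r)}(\tau)\| .
\]
By Fa\`a di Bruno's formula, for $h\le r$ the $h$th derivative of the $m$th factor has norm at most $h!$ times the coefficient of $z^h$ in $\exp\bigl(t\sum_{l=1}^r|f^{(l)}(m-\tau)|z^l/l!\bigr)$. By the Leibniz rule and~\eqref{eq:envelope}, $\|Y^{(r)}(\tau)\|$ is then at most $r!$ times the coefficient of $z^r$ in $\exp\bigl(\sum_{l\ge1}(2z/A)^l\bigr)$. This series has nonnegative coefficients and equals $e$ at $z=A/4$. Therefore
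\begin{equation}\label{eq:upper}
\|\mathcal L^r(Y(0))\|\le e\,r!\,(4/A)^r\le e\,(g/6)^r .
\end{equation}

\paragraph{Off-diagonal blocks.}
Suppose $X=P_-XP_+$. Since $|e^{iy}-1|=2\sin(y/2)$ increases on $[0,1]$,
\[
\|\mathcal L(X)\|=\|X(D-1)-(D-1)X\|\ge\Bigl(2\sin\frac{c+g}2-2\sin\frac c2\Bigr)\|X\|\ge\frac g2\|X\| .
\]
The map $\mathcal L$ commutes with $X\mapsto P_-XP_+$. Applying the last inequality $r$ times and using~\eqref{eq:upper} gives
\[
\|P_-Y(0)P_+\|\le(2/g)^r\,e\,(g/6)^r\le e^{1-r}.
\]
This proves Lemma~\ref{lem:leak}.\qed

\section{Mean and tails of a run}\label{app:reliable}

This appendix proves Lemma~\ref{lem:reliable}. Given $x$, the anchors and $\xi$, the initial state and every gate are tensor products over the hidden coordinates. We may therefore fix $j$ and work on $L^2(\RR)$.

Write $y$ and $k$ for the position and rescaled momentum in this coordinate. Put $y_0=[x]_j$, and abbreviate $[\xi]_j$ and $[v]_j$ to $\xi$ and $v$. Let $\phi$ be the initial Gaussian, and set $\chi=-\tilde w_j$. In a filtered run, $\xi\sim\mathcal N(0,S^2)$ and the final state is $U\phi$. Here $U=e^{itf_nV}e^{iF}\cdots e^{itf_1V}e^{iF}$, with
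\[
V=\chi(y),\qquad F=\frac1{KJ}\sum_{\ell,i}\chi\Bigl([a_\ell]_j+\frac{k+\xi}{\Lambda_i}\Bigr)\in[0,1].
\]
A plain run is the case $F=0$, $\xi=0$, $n=1$. In both cases, $v$ is the result of measuring $k+\xi$. Let $\clip$ denote the nearest-point map from $\RR$ to $[-T,T]$.

\begin{lemma}[Clipped mean]\label{lem:mean}
For both kinds of run, and for arbitrary anchors,
\[
\EE\clip(v)=-2\sigma t\,u_j'(y_0)+O(t/N).
\]
\end{lemma}

\begin{proof}
Let $D=e^{iF}$ and $V_m=D^{-m}VD^m$. Since $D$ commutes with $k$, we may replace the final state by $D^{-n}U\phi=\prod_me^{itf_mV_m}\phi$, which we write as $\phi+\omega$. Telescoping and expanding the product give
\begin{equation}\label{eq:dyson}
\|\omega\|\le t,\qquad\Bigl\|\omega-it\sum_mf_mV_m\phi\Bigr\|\le e^t-1-t\le t^2 .
\end{equation}
With $H=\clip(k+\xi)$,
\[
\EE[\clip(v)\mid\xi]=\langle\phi,H\phi\rangle+2\re\langle H\phi,\omega\rangle+\langle\omega,H\omega\rangle .
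\]
The first term averages to zero over $\xi$, by symmetry. The third is at most $Tt^2=t/N$ in absolute value.

For the second term, note that $|k+\xi-H|\le(k+\xi)^2/T$. Gaussian fourth moments give $\EE\|(k+\xi-H)\phi\|=O(S^2/T)=O(1/N)$. Also $2\re\langle\phi,\omega\rangle=-\|\omega\|^2$, because $\phi+\omega$ is a unit vector, so the part proportional to $\xi$ contributes $O(St^2)$. Using~\eqref{eq:dyson} and $\|k\phi\|=1$, we obtain
\begin{equation}\label{eq:mean}
\EE\clip(v)=t\sum_mf_m\,\EE\bigl[2\re\langle D^mk\phi,\,iVD^m\phi\rangle\bigr]+O(t/N).
\end{equation}

We now remove the factors $D^m$, which are present only in a filtered run. As a function of $k+\xi$, the filter $F$ is locally constant outside at most $\kappa KJ$ closed intervals. These intervals do not depend on $\xi$, and each has length at most $2\rho\Lambda_J$. The density of $\xi$ is at most $1/S$. The probability that $[\xi-N,\xi+N]$ meets one of the intervals is therefore at most
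\[
\kappa KJ\,\frac{2N+2\rho\Lambda_J}{S}=O\bigl(N^4(N^{-5}+\rho q^J)\bigr)=O(1/N).
\]
Outside this event, $F$ equals a constant $c$ on $\{|k|\le N\}$. Both $\phi$ and $k\phi$ have norm $O(1/N)$ on $\{|k|>N\}$. Hence $D^m$ multiplies both vectors by $e^{imc}$, up to an error $O(1/N)$ that is uniform in $m$. The inner products in~\eqref{eq:mean} always have modulus at most one, so each expectation there equals $2\re\langle k\phi,iV\phi\rangle+O(1/N)$.

Finally, $k\phi=-2i\sigma\phi'=i(y-y_0)\phi/\sigma$, and $\tilde w_j=w_j$ outside a set of measure $2\kappa\rho$. Thus
\[
2\re\langle k\phi,iV\phi\rangle=-\frac2\sigma\int(y-y_0)\,\tilde w_j(y)\,\phi(y)^2\,dy=-2\sigma u_j'(y_0)+O(\rho).\qedhere
\]
\end{proof}

\begin{lemma}[Tails of a filtered run]\label{lem:tails}
Suppose that at most $N^2$ anchors are bad at $j$, and put $S_1=2q^2S$. A filtered run of level $L$ satisfies
\[
\PP(|v|\ge z)\le4e^{-z^2/S_1^2}+e^{-19L}\qquad\text{for all }z\ge0 .
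\]
\end{lemma}

\begin{proof}
Consider the term $\chi([a_\ell]_j+(k+\xi)/\Lambda_i)$ for a good anchor, and recall that $\rho<\sigma/8$ for large $N$. If $|k+\xi|\le q^iS$, the argument moves by at most $\sigma/8$, so the term equals $\mu_j$. If $|k+\xi|\ge q^{i+1}S$, the argument moves by at least $3B$, so the term vanishes. Every term lies in $[0,\mu_j]$, whether its anchor is good or bad.

Let $K'$ be the number of good anchors. For an integer $1\le h\le J$, put
\[
P_+=\one\{|k+\xi|\le q^hS\},\qquad P_-=\one\{|k+\xi|\ge q^{h+1}S\}.
\]
On the ranges of $P_+$ and $P_-$ we have, respectively,
\[
F\ge\mu_j\frac{K'(J-h+1)}{KJ},\qquad F\le\mu_j\frac{K'(J-h)+(K-K')J}{KJ}.
\]
These bounds differ by at least $\Delta\,(K-N^2(J+1))/(KJ)\ge\Delta/(2J)=g$. Lemma~\ref{lem:leak} therefore gives
\[
\|P_-U\phi\|\le e^{1-r}+\|(1-P_+)\phi\| .
\]
Square this and average over $\xi$. In the initial state, $k+\xi$ is a centered Gaussian of variance $1+S^2\le2S^2$. Since $r\ge10L$, we get
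\begin{equation}\label{eq:shell}
\PP(|v|\ge q^{h+1}S)\le4e^{-q^{2h}/4}+2e^{2-20L}.
\end{equation}

For $z<q^2S$ the claimed bound exceeds one. Otherwise, use~\eqref{eq:shell} with the largest $h\le J$ such that $q^{h+1}S\le z$. If $h<J$, then $q^h>z/(q^2S)$, and the first term is at most $4e^{-z^2/S_1^2}$. If $h=J$, it is at most $4e^{-20L}$ by the choice of $J$. Since $4+2e^2\le e^L$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reliable}]
(a) The final state of a plain run is $\phi+\omega_1+\omega_2$, where
\[
\omega_1=(e^{-itw_j}-1)\phi,\qquad\omega_2=(e^{-it\tilde w_j}-e^{-itw_j})\phi .
\]
The function $\omega_1$ has compact support and total variation $O(t)$, so its Fourier transform is $O(t/|k|)$. Also $\|\omega_2\|^2=O(t^2\rho)$. Hence
\[
\PP(|v|>T)=O\bigl(e^{-T^2/2}+t^2/T+t^2\rho\bigr)=O(t^2N^{-13}).
\]
Since $N^{36}t^2=N^8$, clipping changes none of the $N^{36}$ outcomes, except with probability $O(N^{-5})$.

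By~\eqref{eq:dyson}, $\EE\clip(v)^2\le2+2T^2t^2\le4$. By Chebyshev's inequality, the clipped sample mean is within $t/N$ of its expectation, except with probability $4N^{-6}$. Outside these two exceptional events, Lemma~\ref{lem:mean} gives $-\bar v/(2\sigma t)=u_j'(y_0)+O(1/N)$. Let $E$ be this error outside the exceptional events, and zero on them.

(b) Put $\zeta=e^{-19L}$, so that $\zeta\le N^{-57}$. Define $z_0>0$ by $4e^{-z_0^2/S_1^2}=\zeta$, and let $v'=v\,\one\{|v|<z_0\}$. Lemma~\ref{lem:tails} gives
\[
\PP(v'\ne v)\le2\zeta,\qquad\PP(|v'|\ge z)\le8e^{-z^2/S_1^2}\quad(z\ge0).
\]
Thus $\|v'\|_{\psi_1}=O(S)$ and $\EE(v')^4=O(S^4)$. It follows that
\[
|\EE v'-\EE\clip(v)|\le\frac{\EE(v')^4}{T^3}+2T\zeta=O(N^{-15})=O(t/N).
\]
Let $\bar v'$ be the mean of $v'$ over the $N^{42}$ runs. By~\eqref{eq:bernstein}, $\|\bar v'-\EE v'\|_{\psi_1}=O(SN^{-21})=O(t/N)$. Together with Lemma~\ref{lem:mean}, this shows that $E=-\bar v'/(2\sigma t)-u_j'(y_0)$ has $\|E\|_{\psi_1}=O(1/N)$. Finally, $N^{42}\le e^{14L}$, so $\PP(\bar v\ne\bar v')\le2N^{42}\zeta\le2e^{-5L}$.
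\end{proof}

\section{Langevin averaging}\label{app:langevin}

This appendix proves Lemma~\ref{lem:langevin}. The constants $\theta,h,n_0$ are chosen below. One trajectory of the procedure is
\[
X_0\sim\mathcal N(0,I),\qquad X_{i+1}=(1-h)X_i-h\theta\,G(X_i)+\sqrt{2h}\,Z_i\quad(0\le i<n_0),
\]
where the $Z_i$ are independent standard Gaussian vectors. $\mathsf{Average}(L)$ returns the mean of $X_{n_0}$ over $M=O(L)$ independent trajectories.

Fix $j$, and write $u=u_j$, $I=I_j$ and $\mu=\mu_j$. We have $-1\le u\le0$, $|u'|\le1/\sigma$ and $|u''|\le2/\sigma^2$. Let $I'$ be the interval of points at distance at least $\sigma$ from $\RR\setminus I$. It suffices to bring the $j$th hidden coordinate within $3\sigma/4$ of $I'$.

\paragraph{The Gibbs measure.}
With $Z\sim\mathcal N(0,1)$, the assumptions on $w_j$ give
\[
\Delta\,\PP(y+\sigma Z\notin I)\le u(y)+\mu\le\PP(y+\sigma Z\notin I).
\]
Outside $I'$, this yields $u+\mu\ge\Delta\,\PP(Z>1)\ge\Delta/7$. Within $\delta/2$ of the midpoint of $I$, it yields $u+\mu\le4\sigma^2/\delta^2=\Delta/16$. Let $\nu$ be the probability measure with density proportional to $e^{-y^2/2-\theta u(y)}$. Since $I\subset[-B,B]$,
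\[
\int\dist(y,I')\,d\nu(y)=O\bigl(e^{-\theta\Delta(1/7-1/16)}\bigr).
\]
Fix $\theta$ so that this is at most $\sigma/4$. By convexity, the mean of $\nu$ is then within $\sigma/4$ of $I'$.

\paragraph{The ideal chain.}
The diffusion $dY=-(Y+\theta u'(Y))\,d\tau+\sqrt2\,dB_\tau$, driven by a Brownian motion $B_\tau$, is reversible for $\nu$. Because $\theta u$ has oscillation at most $\theta$, the Gaussian Poincar\'e inequality gives one for $\nu$ with constant $e^\theta$. The semigroup therefore contracts mean-zero functions in $L^2(\nu)$ by the factor $\exp(-\tau e^{-\theta})$~\cite[Section~4.2]{BGL}. The law $\mathcal N(0,1)$ has density at most $e^\theta$ with respect to $\nu$. Starting from this law, we obtain
\[
\Bigl|\EE Y(\tau)-\int y\,d\nu\Bigr|\le e^{3\theta/2}\exp(-\tau e^{-\theta}).
\]
Fix $\tau$ so that the right side is at most $\sigma/8$. With $h=\tau/n_0$, consider the Euler scheme
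\[
Y_0=[X_0]_j,\qquad Y_{i+1}=(1-h)Y_i-h\theta u'(Y_i)+\sqrt{2h}\,[Z_i]_j .
\]
On a fixed time interval, its root-mean-square error is $O(\sqrt h)$, with a constant that depends on the drift only through its Lipschitz and linear-growth bounds~\cite[Theorem~10.2.2]{KP}. Fix $n_0$ so that this error is at most $\sigma/8$. Then $\EE Y_{n_0}$ is within $\sigma/2$ of $I'$. Moreover, $Y_{n_0}$ is a Gaussian variable plus a bounded one, so $\|Y_{n_0}\|_{\psi_1}=O(1)$. All of these choices are uniform over instances and coordinates.

\paragraph{The actual chain.}
Let $E_i$ be the error variable of the $i$th call along a trajectory. Conditioning on the input of that call shows that $\|E_i\|_{\psi_1}\le\alpha$. Define
\[
\tilde Y_0=Y_0,\qquad\tilde Y_{i+1}=(1-h)\tilde Y_i-h\theta\bigl(u'(\tilde Y_i)+E_i\bigr)+\sqrt{2h}\,[Z_i]_j .
\]
By reliability and induction on $i$, we have $\tilde Y_{n_0}=[X_{n_0}]_j$ except with probability $n_0\zeta$. Since $u'$ is Lipschitz and $n_0$ is a constant,
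\[
|\tilde Y_{n_0}-Y_{n_0}|=O\Bigl(\sum_i|E_i|\Bigr),\qquad\text{so}\qquad\|\tilde Y_{n_0}-Y_{n_0}\|_{\psi_1}=O(\alpha).
\]
Fix $\alpha$ so that $\EE|\tilde Y_{n_0}-Y_{n_0}|\le\sigma/8$.

The $M$ trajectories give independent copies of $\tilde Y_{n_0}$, each of $\psi_1$ norm $O(1)$. By~\eqref{eq:bernstein}, a suitable $M=O(L)$ puts their mean within $\sigma/8$ of $\EE\tilde Y_{n_0}$, except with probability $2e^{-2L}$. In that case the mean is within $3\sigma/4$ of $I'$. It equals the $j$th hidden coordinate of the output, except with probability $Mn_0\zeta$. Choosing $C_1$ with $Mn_0\le C_1L$ proves Lemma~\ref{lem:langevin}.\qed

\end{document}
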